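\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}_T}
\newcommand{\cC}{\mathcal{C}_T}
\newcommand{\cI}{\mathcal{I}_T}

\title{\LARGE \bf A Short Proof for Incentivized Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Chakraborty, Rege, Monteleoni and Chen that incentivized UCB, run on a uniform discretization of a metric space of covering dimension $d$, has regret and compensation $\tilde O(L^{d/(d+2)}T^{(d+1)/(d+2)})$ even when payments bias the feedback. We give a short proof based on adding up the reported rewards. It uses the lower tail of a single arm, and needs no confidence intervals for the other arms, no suboptimality gaps, and no estimate of any arm's bias. The compensation bound holds in every run. The same argument proves the contextual version of the theorem.
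\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly chooses among actions of unknown quality, and must sometimes try one that looks inferior. In \emph{incentivized exploration}, the learner is a \emph{principal} who acts through myopic \emph{agents}. An online store, for example, learns about a poorly rated product only if it pays a customer to try it. A paid customer may then leave a kinder review. This \emph{reward drift} affects later decisions and payments, which cause further drift.

Chakraborty, Rege, Monteleoni and Chen \cite{crmc} studied this loop when the arms form a metric space and the mean reward is $L$-Lipschitz. Their main theorem bounds both regret and compensation by $\tilde O(L^{d/(d+2)}T^{(d+1)/(d+2)})$. Their analysis controls the noise and the drift of every arm at every time, and deduces that frequently pulled arms are nearly optimal. The theorem, however, concerns only two totals. This suggests a question: \textit{Can the totals be bounded without showing that the principal's estimates are accurate?}

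\medskip
\noindent\textbf{Contributions.} They can. The statement that an arm's UCB index is at least $m$ is already a lower bound on the sum of that arm's reports. Drift only raises reports, so one good arm keeps the largest index above its own mean in almost every round. The reports therefore have a large total, and the true rewards fall short of it by at most a constant times the money spent.
\textbf{(1)} We turn this observation into a proof of \cite[Theorem~1]{crmc}, for the same algorithm. The only outside result used is Hoeffding's inequality.
\textbf{(2)} We obtain the contextual result \cite[Theorem~2]{crmc} from the same lemma.
\textbf{(3)} We avoid a per-round payment bound used in \cite{crmc}, which is false in general, and we determine what the theorem requires of the payments for untried arms. The proofs are in Appendix~B.

\medskip
\noindent\textbf{Related Work.} The UCB1 index, and the union bound showing that it rarely underestimates an arm, are due to Auer, Cesa-Bianchi and Fischer \cite{auer}. Uniform discretization and the choice of mesh are standard \cite{kleinberg,ksu}. Wang and Huang \cite{wang} observed that a payment is at most the exploration bonus of the pulled arm, and summed these bonuses. Liu et al.\ \cite{liu} introduced reward drift and used the same estimate there. Our compensation bound is their argument, followed by the Cauchy--Schwarz inequality.

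The simplification lies in the regret analysis. Its closest antecedent is the work of Esmaeili, Shin and Slivkins on strategic arms \cite[Theorems~4.2 and~4.3]{ess}. For a fixed number of arms, they show that UCB observes expected total reward at least $mT-o(T)$ whenever some arm of mean $m$ never lowers its rewards. Lemma~\ref{lem:arm}(b) is a deterministic, finite-time form of this principle. Examining an arm's last pull is a familiar device, found in \cite{ess} and in the textbook analysis \cite[Chapter~1]{slivkins}. Feng, Parkes and Xu \cite{feng} earlier proved gap-dependent bounds for UCB under a limited budget of upward manipulation. We use none of these results as a black box.

\section{Preliminaries}

\noindent\textbf{Stochastic Bandits.} The horizon is $T\ge2$, and logarithms are natural. Successive pulls of an arm $a$ yield independent, identically distributed rewards in $[0,1]$ with mean $\mu(a)$. In round $t$, arm $a_t$ is pulled and yields the true reward $\rho_t$. With $\mu^*=\sup_a\mu(a)$, the regret is
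\[
\cR=\sum_{t=1}^T(\mu^*-\rho_t).
\]

\noindent\textbf{Incentivized Exploration.} The agent in round $t$ is paid $\kappa_t\ge0$ and reports $r_t=\rho_t+\gamma_t(\kappa_t)$. The principal sees only the report. The total compensation is $\cC=\sum_{t=1}^T\kappa_t$.

\begin{assumption}[\cite{liu,crmc}]
Each $\gamma_t$ vanishes at $0$, is non-decreasing, and has Lipschitz constant at most $\ell$.
\end{assumption}

We use this assumption only through its consequence
\begin{equation}\label{eq:drift}
0\le r_t-\rho_t\le\ell\kappa_t .
\end{equation}
Let $N_t(a)$ be the number of pulls of $a$ before round $t$, and let $\hat\mu_t(a)$ be the average of their reports. The \emph{index} of $a$ is
\[
U_t(a)=\hat\mu_t(a)+\sqrt{\frac{2\log t}{N_t(a)}},
\]
with $U_t(a)=+\infty$ if $N_t(a)=0$.

\medskip
\noindent\textbf{First Pulls.} An untried arm has no empirical mean, so the payment rule of \cite{crmc} does not determine the price of a first pull. The convention in this model is that a constant payment suffices \cite{wang}, and we call the constant $\kappa_0$. Our inequalities allow arbitrary nonnegative first-pull payments, whose total we denote by $\cI$. Section~\ref{sec:scope} shows that they give the theorem under every convention for which it is true.

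\section{Problem Formulations}

\noindent\textbf{Stochastic Rewards.} The arms form a metric space $(A,\Phi)$ of covering dimension $d$. For some $L>0$,
\[
|\mu(a)-\mu(a')|\le L\,\Phi(a,a')\qquad(a,a'\in A).
\]
A \emph{$\psi$-covering} is a finite set $A_0\subseteq A$ such that every arm is within distance $\psi$ of a member of $A_0$. Representatives of a cover by sets of diameter at most $\psi$ have this property.

\medskip
\noindent\textbf{Contextual Information.} Here there are metric spaces $(A,\Phi_A)$ of arms and $(X,\Phi_X)$ of contexts, and $d=d_a+d_x$ is the sum of their covering dimensions. Round $t$ begins with a context $x_t$, which may depend on the past. Given the past, $x_t$ and $a_t$, the reward $\rho_t\in[0,1]$ has mean $\nu(a_t,x_t)$, where $\nu:A\times X\to[0,1]$ satisfies
\[
|\nu(a,x)-\nu(a',x')|\le L\bigl[\Phi_A(a,a')+\Phi_X(x,x')\bigr].
\]
With $\nu^*(x)=\sup_a\nu(a,x)$, the regret is $\cR=\sum_t(\nu^*(x_t)-\rho_t)$. Replacing $\rho_t$ by $\nu(a_t,x_t)$ leaves its expectation unchanged. We fix $\psi$-coverings $A_0$ and $X_0$, and a map $\xi:X\to X_0$ with $\Phi_X(x,\xi(x))\le\psi$.

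\section{Incentivized Exploration with Uniform Discretization}

The mesh and the target rate in both settings are
\begin{align*}
\psi_T&=\left(\frac{\log T}{L^2T}\right)^{\frac1{d+2}},\\
H&=LT\psi_T=L^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}.
\end{align*}
For a discretization with $K$ elements, write
\[
k=\min\{K,T\},\qquad W=\sqrt{2KT\log T}.
\]

\noindent\textbf{Stochastic Rewards.} Algorithm~\ref{alg} restates the procedure of \cite{crmc}. The principal picks an arm of largest index and pays the agent its apparent loss relative to the greedy choice. Ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{Incentivized UCB on a $\psi$-covering $A_0$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Choose $a_t\in\arg\max_{a\in A_0}U_t(a)$
\IF{$N_t(a_t)=0$}
\STATE Let $\kappa_t$ be the first-pull payment
\ELSE
\STATE $\kappa_t\gets\max_{g\in A_0}\hat\mu_t(g)-\hat\mu_t(a_t)$
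\ENDIF
\STATE Pay $\kappa_t$ for a pull of $a_t$ and record the report $r_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} on a $\psi$-covering with $K=|A_0|$. Then
\begin{align}
\cC&\le\cI+2W\quad\text{in every run},\label{eq:C}\\
\E[\cR]&\le LT\psi+W+k+1+\ell\,\E[\cC].\label{eq:R}
\end{align}
In particular, if $K\le\lambda\psi^{-d}$, $\psi=c\,\psi_T$, and each first pull costs at most $\kappa_0$, then $\E[\cR]$ and $\E[\cC]$ are both
\[
O\Bigl(L^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}(\log T)^{\frac1{d+2}}\Bigr).
\]
The implied constant depends only on $c,\lambda,d,\kappa_0$ and $\ell$.
\end{theorem}

The last assertion is the main theorem of \cite{crmc}. Drift appears in \eqref{eq:R} only as a charge of $\ell$ per unit of compensation.

\medskip
\noindent\textbf{Contextual Information.} The contextual procedure \cite[Algorithm~2]{crmc} keeps a count $N_t(a,z)$, a mean report $\hat\nu_t(a,z)$ and an index
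\[
U_t(a,z)=\hat\nu_t(a,z)+\sqrt{\frac{2\log t}{N_t(a,z)}}
\]
for every pair $(a,z)\in A_0\times X_0$. In round $t$ it sets $z_t=\xi(x_t)$ and performs one step of Algorithm~\ref{alg} among the pairs $(a,z_t)$. First pulls now refer to pairs.

\begin{theorem}\label{thm:ctx}
With $K=|A_0||X_0|$, the contextual procedure satisfies \eqref{eq:C} and
\[
\E[\cR]\le3LT\psi+W+2k+\ell\,\E[\cC].
\]
The last assertion of Theorem~\ref{thm:main} holds for it with $d=d_a+d_x$.
\end{theorem}

\section{Comparison and Scope}\label{sec:scope}

\noindent\textbf{Steps Removed.} The regret proofs in \cite{liu,crmc} split each empirical mean into a drift-free average and an accumulated drift. They apply concentration to the first part for every arm, and bound the second part for every arm and time. They then insert both estimates into a comparison of indices, relate each arm's gap to its number of pulls, and sum over the gaps.

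Here all of this is replaced by multiplying an index inequality by the number of pulls. That produces a sum of reports, which is what the regret is made of, so the means of the suboptimal arms never enter. Of the concentration estimates, only the lower tail of the best arm in $A_0$ remains. The proof also treats the algorithm's bonus $\sqrt{2\log t/N}$ directly, whereas the index comparison in \cite{crmc} has $\log T$ in place of $\log t$.

\medskip
\noindent\textbf{Individual Payments.} The compensation analysis in \cite{crmc} asserts that $\kappa_t\le L\psi/(\sqrt2(\ell+1))$ in every round. This can fail even after all first pulls. Take $A=[0,1]$, deterministic rewards $\mu(a)=a$, no drift, and $T$ so large that $7\le K\le T/4$. Repeat pulls occur only at times $t\ge8$, when $b=\sqrt{2\log t}>2$. An arm pulled once has index at least $b$, while an arm pulled four times has index at most $1+b/2<b$. Hence every arm is pulled twice by round $4K$. The second pull of the worst arm costs at least $1-2\psi$, which tends to $1$. Summing the bonuses as in \cite{wang,liu} repairs this step, and the comparison above applies to the repaired proof as well.

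\medskip
\noindent\textbf{Conventions.} The mesh is written $\psi=O(\psi_T)$ in \cite{crmc}. We take a constant multiple of $\psi_T$, as the proof there does. An arbitrarily fine mesh would spend all $T$ rounds on first pulls.

Our treatment of first pulls loses no generality. Since $\cC\ge\cI$, the conclusion of the theorem requires $\E[\cI]=\tilde O(H)$. By \eqref{eq:C}, \eqref{eq:R} and \eqref{eq:tune} below, this condition is also sufficient.

For example, suppose that untried arms are given empirical mean $0$ and priced by line~6 of Algorithm~\ref{alg}. If $\ell<1$, induction using \eqref{eq:drift} bounds all reports and payments by $\kappa_0=1/(1-\ell)$. If reports are clipped to $[0,1]$, then \eqref{eq:drift} still holds and $\kappa_0=1$ works for every $\ell$. Without clipping, this pricing can fail for $\ell>1$. With all rewards equal to $1$ and $\gamma_t(\kappa)=\ell\kappa$, we get $r_t=1+\ell r_{t-1}$ for $2\le t\le k$, so $\cI$ is exponential in $k$.

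\section{Conclusion}

The guarantees for incentivized Lipschitz bandits follow from two readings of the selected arm's index. It is at least the greedy arm's empirical mean, which bounds the payments. It is usually at least the true mean of the best arm in the covering, which bounds the reports from below. The argument concerns worst-case rates, and does not address the question in \cite{crmc} about adaptive discretization.

\section*{Appendix A: Background}

\begin{lemma}[Hoeffding's Inequality]\label{lem:hoeff}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal G_j)$, and let $S_n=\sum_{j=1}^n(Y_j-\E[Y_j\mid\mathcal G_{j-1}])$. Then $\Pr(S_n<-s)\le e^{-2s^2/n}$ for $s>0$. In particular, for $t\ge2$,
\[
\Pr\bigl(S_n<-\sqrt{2n\log t}\bigr)\le t^{-4}.
\]
\end{lemma}

See \cite{hoeffding} and \cite[Lemma~A.7]{cbl}. Theorem~\ref{thm:main} needs only the independent case.

\section*{Appendix B: Proofs}

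\subsection*{Analysis of Theorem 1 (Stochastic Rewards)}

Let $n(a)$ be the total number of pulls of $a$, and put $w(a)=\sqrt{2n(a)\log T}$. Since $\sum_an(a)=T$, the Cauchy--Schwarz inequality gives $\sum_aw(a)\le W$. The following lemma involves no probability.

\begin{lemma}\label{lem:arm}
In every run, each pulled arm $a$ satisfies the following.

(a) The payments for its pulls after the first total at most $2w(a)$.

(b) Let $m\le1$, and let $B(a)$ count the rounds with $a_t=a$ and $U_t(a)<m$. Then
\[
\sum_{t:\,a_t=a}(m-r_t)\le w(a)+1+B(a).
\]
\end{lemma}

\begin{proof}
(a) At a repeat pull of $a$ the largest index is finite, and every arm $g$ has $\hat\mu_t(g)\le U_t(g)\le U_t(a)$. Hence $\kappa_t\le\sqrt{2\log T/N_t(a)}$. Sum over $N_t(a)=1,\dots,n(a)-1$, using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$.

(b) Let $\tau$ be the last round in which $a$ is pulled with $U_\tau(a)\ge m$. It exists because the first pull has infinite index. The $N=N_\tau(a)$ earlier pulls, if there are any, contribute
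\[
N\bigl(m-\hat\mu_\tau(a)\bigr)\le N\sqrt{\frac{2\log\tau}{N}}\le w(a).
\]
At most $1+B(a)$ pulls remain. Each contributes at most $1$, since $r_t\ge0$.
\end{proof}

Summing (a) over the arms proves \eqref{eq:C}.

\medskip
\noindent\textbf{Regret.} Let $a^\circ$ be a best arm in $A_0$ and put $m=\mu(a^\circ)$, so that $\mu^*-m\le L\psi$. Call round $t$ \emph{low} if $U_t(a_t)<m$, and let $B$ be the number of low rounds. At most $k$ arms are pulled, so (b) and \eqref{eq:drift} give
\begin{align*}
\cR&=T(\mu^*-m)+\sum_t(m-r_t)+\sum_t(r_t-\rho_t)\\
&\le LT\psi+(W+k+B)+\ell\,\cC .
\end{align*}
If round $t$ is low, then $U_t(a^\circ)<m$ too. Reports are at least the true rewards, so for some $1\le n<t$ the first $n$ true rewards of $a^\circ$ sum to less than $nm-\sqrt{2n\log t}$. By Lemma~\ref{lem:hoeff},
\[
\E[B]\le\sum_{t\ge2}(t-1)\,t^{-4}<1 .
\]
This proves \eqref{eq:R}.

\medskip
\noindent\textbf{The Rate.} We have $LT\psi=cH$ and $\cI\le\kappa_0k$. Using $K\le\lambda(c\psi_T)^{-d}$ and $\log T=L^2T\psi_T^{d+2}$, we also have
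\begin{equation}\label{eq:tune}
1\le k\le\sqrt{KT}\le W\le\sqrt{2\lambda c^{-d}}\;H .
\end{equation}
Every term in \eqref{eq:C} and \eqref{eq:R} is therefore $O(H)$. \hfill$\blacksquare$

\subsection*{Analysis of Theorem 2 (Contextual Information)}

Lemma~\ref{lem:arm} and its proof apply to each pair $(a,z)$, with $g$ ranging over the pairs that have the same $z$. The counts of the $K$ pairs sum to $T$, so \eqref{eq:C} follows as before.

\medskip
\noindent\textbf{Regret.} For $z\in X_0$, let $a_z$ maximize $\nu(\cdot,z)$ over $A_0$, and put $m_z=\nu(a_z,z)-L\psi$. Whenever $\xi(x)=z$, the Lipschitz condition gives
\begin{equation}\label{eq:cell}
\nu(a_z,x)\ge m_z,\qquad \nu^*(x)\le m_z+3L\psi .
\end{equation}
Call round $t$ low if $U_t(a_t,z_t)<m_{z_t}$, and let $B$ count the low rounds. Apply Lemma~\ref{lem:arm}(b) to each pulled pair $(a,z)$ with $m=m_z$. Together with \eqref{eq:drift} and \eqref{eq:cell}, this yields
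\[
\cR\le3LT\psi+(W+k+B)+\ell\,\cC .
\]

\noindent\textbf{Low Rounds.} Fix $z$. Let $\tau_j$ be the round of the $j$th pull of $(a_z,z)$, and let $Y_j=\rho_{\tau_j}$. If there is no such pull, set $\tau_j=T+1$ and $Y_j=0$. Let $\mathcal F_t$ record everything that happens before $\rho_t$ is drawn, including $x_t$ and $a_t$, and let $\mathcal F_{T+1}$ record the whole run. The $\tau_j$ are stopping times, and $(Y_j)$ is adapted to $\mathcal G_j=\mathcal F_{\tau_{j+1}}$. On $\{\tau_j\le T\}$, \eqref{eq:cell} gives
\[
\E[Y_j\mid\mathcal G_{j-1}]=\nu(a_z,x_{\tau_j})\ge m_z .
\]
If round $t$ is low and $z_t=z$, then $U_t(a_z,z)<m_z$. Thus $n=N_t(a_z,z)$ lies in $\{1,\dots,t-1\}$, and
\[
S_n\le\sum_{j=1}^n(r_{\tau_j}-m_z)<-\sqrt{2n\log t}.
\]
Summing the bound of Lemma~\ref{lem:hoeff} over $n$, $t$ and $z$ gives $\E[B]\le|X_0|\le K$. Also $B\le T$, so $\E[B]\le k$. This proves the regret inequality, and \eqref{eq:tune} gives the rate. \hfill$\blacksquare$

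\end{document}
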